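\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Pg}{\mathcal P_g}
\newcommand{\Pd}{\mathcal P_r}
\newcommand{\Sg}{\mathcal S_g}
\newcommand{\Sr}{\mathcal S_r}
\newcommand{\Su}{\mathcal S}

\title{A Short Proof of the Main Theorem on Lipschitz GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the main theorem of \citet{lgan} on Lipschitz generative adversarial nets (LGANs). The theorem says that the optimal discriminator attains its Lipschitz constant between pairs of samples, and that the only Nash equilibrium matches the two distributions. We find the pairs by lowering one cone into the graph of the discriminator. This operation cannot increase the Lipschitz constant, so it needs neither the case analysis of the original proof nor a duality theorem. The argument does not require a smooth discriminator, and it has an almost-everywhere version for arbitrary distributions. Two examples show why the theorem must be read with the conventions of the original paper.
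\end{abstract}

\begin{table}[h]
\centering\small
\caption{Three routes to the bounding relationship.}
\label{tab}
\begin{tabular}{|l|l|l|}
\hline
 & Main step & Relies on\\
\hline
\citet{lgan} & three cases; a bump with three slope estimates & smoothness of $f^*$\\
\hline
Duality (Section~\ref{sec:related}) & identify $f^*$ as a transport potential & strong duality, optimal plans\\
\hline
This paper & minimum of $f^*$ and a cone & differentiating an integral\\
\hline
\end{tabular}
\end{table}

\section{Introduction}

The generator of a GAN \citep{gan} moves its samples along the gradient of the discriminator, so it matters where this gradient points. For the Wasserstein GAN, optimal transport shows that it points at real samples \citep{wgangp}. \citet{lgan} extended this picture to a large family of losses by penalizing the Lipschitz constant $k(f)$. Their main result, Theorem~2 of that paper, identifies the Nash equilibrium and provides \emph{bounding relationships}: pairs of samples $x\ne y$ at which the optimal discriminator satisfies $|f^*(y)-f^*(x)|=k(f^*)\|y-x\|$.

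The original proof subtracts a small bump from $f^*$ near $x$. A bump can increase the Lipschitz constant. The proof therefore first separates two cases in which nearby slopes approach $k(f^*)$, and in the remaining case estimates the new slopes for three kinds of pairs.

We instead take the minimum of $f^*$ and a cone of slope $k(f^*)$, a device from the Monge transport problem \citep{eg,klartag}. The Lipschitz bound is then automatic. If every real sample away from $x$ leaves a fixed amount of room under the cone, lowering the cone improves the objective. The rest of the theorem follows by comparing $f^*$ with constants and with its own multiples. Table~\ref{tab} summarizes the difference.

Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:ex} examines the assumptions. Related work and conclusions follow in Sections~\ref{sec:related} and~\ref{sec:concl}. The whole proof of the main theorem is Appendix~\ref{app:main}.

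\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Conventions}\label{sec:conv}

Let $\Pg$ and $\Pd$ be the generated and real distributions, Borel probability measures on Euclidean space $\R^n$. Let $\Sg,\Sr$ be their supports and $\Su=\Sg\cup\Sr$. Let $p_g,p_r$ be their densities with respect to a $\sigma$-finite measure $m$, taken to vanish off the respective supports. ``Almost everywhere'' (a.e.) refers to $\Pg+\Pd$.

The main theorem evaluates densities at individual points, so it needs a convention. We treat two settings at once.
\begin{itemize}
\item \emph{Open setting.} The measure $m$ is Lebesgue measure, the densities are continuous, and $\Sg=\{p_g>0\}$, $\Sr=\{p_r>0\}$. These sets may be unbounded.
\item \emph{Compact setting.} The measure $m$ is arbitrary, $\Sg$ and $\Sr$ are the closed supports and are bounded, and the densities restricted to $\Su$ are continuous.
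\end{itemize}
The open setting is the one in which \citet[Appendix~A.2]{lgan} argue. They integrate against $dx$, extend the sign of a density expression from a point to a ball, and take $x\in\Sg$ to mean $p_g(x)>0$. The compact setting covers the singular examples that motivate them: finite data sets, and any two distributions with disjoint compact supports (take $m=\Pg+\Pd$). Section~\ref{sec:refine} treats arbitrary distributions.

\subsection{Lipschitz GANs}

Fix $\lambda>0$ and continuously differentiable losses $\phi,\varphi\colon\R\to\R$ with
\begin{equation}\label{eq:mono}
\phi'>0,\qquad \varphi'<0.
\end{equation}
A function $f\colon\R^n\to\R$ is \emph{admissible} if it is Lipschitz and both integrals in
\[
J(f)=J_D(f)+\lambda k(f)^2,\qquad J_D(f)=\int\phi(f)\,d\Pg+\int\varphi(f)\,d\Pd
\]
are finite. An optimal discriminator $f^*$ minimizes $J$ over admissible functions. Since the losses are monotone, a Lipschitz function lying pointwise between $f^*$ and a constant is admissible. Every competitor in our proofs is of this kind or is bounded.

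\citet[Eq.~(11)]{lgan} make the standing assumption that both losses are convex. We need only that
\begin{equation}\label{eq:conv}
\text{$\phi$ and $\varphi$ are convex,\quad or\quad $\Su$ is bounded.}
\end{equation}
Write $k=k(f^*)$. The derivative of the pointwise loss, denoted $\nabla_{f^*(x)}\mathring J_D(x)$ in their paper, is
\[
D(x)=p_g(x)\,\phi'(f^*(x))+p_r(x)\,\varphi'(f^*(x)).
\]

A \emph{Nash equilibrium} is a pair $(\Pg,f^*)$ in which $f^*$ is optimal for $\Pg$ and the generator cannot increase $J$. The last condition has two readings, and our results hold for each.
\begin{enumerate}[label=(G\arabic*),leftmargin=36pt]
\item The generator plays a best response: $\int\phi(f^*)\,d\Pg=\sup_x\phi(f^*(x))$.
\item The samples are stationary: $f^*$ is differentiable and $D\,\nabla f^*=0$ on $\Su$. This is the condition used in the original proof.
\end{enumerate}

\subsection{The Slack}

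Define the \emph{slack} of an ordered pair by
\[
s(x,y)=f^*(x)+k\|y-x\|-f^*(y)\ \ge\ 0.
\]
Two distinct points are in a bounding relationship when their slack vanishes in one of the two orders. Directly from the definition,
\begin{equation}\label{eq:add}
s(x,y)=s(x,z)+s(z,y)\ \ge\ s(x,z)\qquad\text{for $z$ on the segment $[x,y]$.}
\end{equation}
In particular, if $s(x,y)=0$, then $f^*$ is affine with slope $k$ on $[x,y]$.

\section{Bounding Relationships from Cones}\label{sec:main}

\subsection{Theoretical Analysis}

The following is Theorem~2 of \citet{lgan}, without its smoothness hypothesis and without the hypothesis $\Sr=\Sg$ in (c).

\begin{theorem}\label{thm:main}
In either setting of Section~\ref{sec:conv}, assume \eqref{eq:mono}, \eqref{eq:conv} and the existence of $f^*$.
\begin{enumerate}[label=(\alph*)]
\item If $x\in\Su$ and $D(x)\ne0$, then some $y\in\Su\setminus\{x\}$ satisfies $|f^*(y)-f^*(x)|=k\|y-x\|$.
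\item The same conclusion holds for every $x$ that lies in exactly one of $\Sg$ and $\Sr$.
\item If $\Pg\ne\Pd$, then there are distinct $x,y\in\Su$ with $D(x)\neq0$ and $|f^*(y)-f^*(x)|=k\|y-x\|$.
\item The pair $(\Pg,f^*)$ is a Nash equilibrium if and only if $\Pg=\Pd$, and in that case $k=0$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:main} for the proof. Assumption~\eqref{eq:conv} enters once, to exchange a limit and an integral, and is needed only for (c) and the (G2) form of (d). In the compact setting, (b) does not use continuity of the densities.

At equilibrium $f^*$ is a constant that minimizes $\phi+\varphi$. This constant is unique if $\phi+\varphi$ is strictly convex. For the Wasserstein loss it is a free offset, as \citet{lgan} note.

\subsection{Refinement for Arbitrary Distributions}\label{sec:refine}

In general $D$ is defined only up to null sets. Lowering the cones over a compact set of points, rather than one point, gives the corresponding statement. It is also an almost-everywhere form of Theorem~3 of \citet{lgan}.

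\begin{theorem}\label{thm:ae}
Let $\Pg,\Pd$ be arbitrary, with closed supports $\Sg,\Sr$. Assume \eqref{eq:mono}, \eqref{eq:conv} and the existence of $f^*$.
\begin{enumerate}[label=\arabic*)]
\item For a.e.\ $x$ with $D(x)>0$, there is $y\in\Sr$ with $D(y)<0$ and $s(x,y)=0$.
\item For a.e.\ $y$ with $D(y)<0$, there is $x\in\Sg$ with $D(x)>0$ and $s(x,y)=0$.
\end{enumerate}
Consequently, (a) and (b) of Theorem~\ref{thm:main} hold at almost every point, including every atom, and (c) and (d) hold as stated.
\end{theorem}

The proof is in Appendix~\ref{app:ae}. Theorem~\ref{thm:main} does not depend on it.

\subsection{The Implication for Gradients}

Suppose that the closed support $\Sr$ is bounded, as it is for images, and let $\Pg$ be arbitrary. Given $x\in\Sg\setminus\Sr$, apply Lemma~\ref{lem:cone} of the appendix to a ball that misses $\Sr$. By compactness there is a real sample $y\in\Sr$ with $s(x,y)=0$, and $k>0$ by Lemma~\ref{lem:const}. If $f^*$ is differentiable at $x$, its derivative towards $y$ equals $k$ by \eqref{eq:add}, while $\|\nabla f^*(x)\|\le k$. Hence
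\[
\nabla f^*(x)=k\,\frac{y-x}{\|y-x\|}.
\]
This is the informative gradient for which LGANs were designed.

\section{Analysis of the Assumptions}\label{sec:ex}

Detached from the conventions of its paper, the original statement has two broader readings. Both are false, even for a linear $f^*$.

\subsection{Boundary Points of Unbounded Supports}

Part (b) can fail at a boundary point if the supports are taken to be closed and may be unbounded. On $\R^2$, take $\phi(t)=t=-\varphi(t)$ and $p_g(u,v)\propto(1-u^2-(v-1)^2)_+$. Let $\Pd$ be the image of $\Pg$ under the shear $T(u,v)=(u+2+v^{-1/2},v)$. It has a continuous density, and its closed support lies in $\{v>0,\ u\ge1+v^{-1/2}\}$. With $L=\int(2+v^{-1/2})\,d\Pg<\infty$,
\[
J(f)=\int(f-f\circ T)\,d\Pg+\lambda k(f)^2\ \ge\ -Lk(f)+\lambda k(f)^2\ \ge\ -\frac{L^2}{4\lambda}.
\]
Equality holds for $f^*(u,v)=Lu/(2\lambda)$. The origin belongs to the closed support of $\Pg$ only. Any point that bounds it lies on the axis $v=0$, which contains no other point of either closed support.

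\subsection{Nonconvex Losses on Unbounded Supports}

Part (c) can fail without \eqref{eq:conv}. On $\R$, take $\phi(t)=e^{2t}$, $\varphi(t)=-2e^t$ and $p_g(x)\propto e^{-2|x|}/(1+x^2)$. Let $f_0(x)=x-b$, where $b$ makes $p_r=e^{f_0}p_g$ a probability density. The weight $w=e^{2f_0}p_g$ is integrable and equals $C/(1+x^2)$ on $x\ge0$ for some $C>0$. For admissible $f$,
\[
J_D(f)-J_D(f_0)=\int(e^{f-f_0}-1)^2\,w\,dx .
\]
So $f$ can improve on $f_0$ only if $k(f)=1-t$ with $0<t\le1$. Then $f_0-f$ increases at rate at least $t$, and $|f-f_0|\ge1$ on a subset of $[0,3/t]$ of measure at least $1/t$. There the integrand is at least $\frac13\cdot\frac{Ct^2}{10}$. Thus $J_D$ rises by at least $Ct/30$, while the penalty falls by at most $2\lambda t$. For $\lambda\le C/60$ the function $f_0$ is therefore optimal. Yet $D\equiv0$, although $\Sg=\Sr=\R$ and $\Pg\ne\Pd$.

\section{Related Work}\label{sec:related}

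Theorem~\ref{thm:main} is due to \citet{lgan}. An earlier version \citep{early} argues for (a) by adjusting $f^*$ at a single point, which is the right picture for finite supports. We keep the 2019 paper's plan of deriving (c) and the (G2) form of (d) from (a). Our Lemma~\ref{lem:const} corresponds to its Lemmas~8 and~9, but is proved without differentiating the optimal value with respect to $k$. The cone also closes two gaps. The first two cases of the original proof pass from a supremum of slopes to an attained slope, a step that fails for a general Lipschitz function such as $\tanh$ at $0$. That proof also does not show that $y$ lies in $\Su$.

A second line of work uses duality. \citet{wgangp} treat linear losses through Kantorovich--Rubinstein duality and an optimal plan. \citet{farnia}, \citet{birrell} and \citet{terjek} relate Lipschitz-regularized divergences to infimal convolutions with the Wasserstein distance. Terj\'ek's result is the closest. It allows a power penalty on $k(f)$ and, on a compact space, exhibits an optimal critic as a multiple of a Kantorovich potential. Bounding relationships can then be read off an optimal plan. That route also describes how mass is transported, but it rests on strong duality and the existence of plans. Our proof uses neither.

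The tools we use are classical. Infima of cones go back to \citet{mcshane}, and comparison with cones is central to \citet{ceg}. Segments of zero slack lie on the transport rays of \citet{eg} and \citet{cfm}. Perturbing a potential by an infimum of lowered cones is how \citet{eg} and \citet{klartag} prove mass balance for a linear objective, and Appendix~\ref{app:ae} adapts their argument. Our contribution is to apply this competitor directly to the nonlinear penalized objective, where one cone suffices for Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:concl}

We have proved all four parts of the main theorem on LGANs by direct comparison. A lowered cone gives the bounding relationships, and constants and rescaling give the equilibrium. The bounding relationships need no smoothness of the discriminator, and they hold almost everywhere without any regularity of the distributions.

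\appendix
\section{Proofs}

We write $f$ for $f^*$. Replacing $(f,\Pg,\Pd,\phi(t),\varphi(t))$ by $(-f,\Pd,\Pg,\varphi(-t),\phi(-t))$ preserves $J$, \eqref{eq:mono} and \eqref{eq:conv}, and changes the sign of $D$. When looking for bounding relationships, it therefore suffices to treat $D>0$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Both lemmas hold for arbitrary distributions.

\begin{lemma}[Lowering a cone]\label{lem:cone}
Let $B$ be an open ball centered at $x\in\Su$, with $D>0$ a.e.\ on $B$. Then $\Sr\setminus B$ is nonempty and $\inf_{y\in\Sr\setminus B}s(x,y)=0$.
\end{lemma}

\begin{proof}
Otherwise $s(x,\cdot)\ge\varepsilon$ on $\Sr\setminus B$ for some $\varepsilon>0$. The function
\[
u=\min\bigl\{f,\ f(x)-\varepsilon+k\|\cdot-x\|\bigr\}=f-\bigl(\varepsilon-s(x,\cdot)\bigr)_+
\]
is $k$-Lipschitz, and so is $f_t=(1-t)f+tu$ for $0\le t\le1$. Outside $B$ we have $f_t\le f$, with equality on $\Sr$, so that part of $J_D$ does not increase. The part of $J_D(f_t)$ over the bounded set $B$ has derivative
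\[
-\int_B\bigl(\varepsilon-s(x,\cdot)\bigr)_+\,D\,dm
\]
at $t=0$. This is negative, because the first factor is positive on a neighborhood of $x$, and every such neighborhood has positive mass. So $J(f_t)<J(f)$ for small $t>0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:const}
We have $k=0$ if and only if $\Pg=\Pd$. Under \eqref{eq:conv}, $D=0$ a.e.\ implies $k=0$.
\end{lemma}

\begin{proof}
Let $\Pg=\Pd$. Then $J_D(f)$ is an average of values of $\phi+\varphi$, so some constant $c$ has $J(c)\le J_D(f)$. Optimality forces $k=0$.

Let $f\equiv c$, and let $h$ be bounded and Lipschitz. The penalty of $c+th$ is $O(t^2)$, so differentiating $J(c+th)$ at $t=0$ gives
\[
\phi'(c)\int h\,d\Pg=-\varphi'(c)\int h\,d\Pd.
\]
Taking $h=1$ shows that the two positive coefficients agree. Bounded Lipschitz functions determine a probability measure, so $\Pg=\Pd$.

Let $D=0$ a.e. The right derivative of $J((1-t)f)$ at $t=0$ is $-\int fD\,dm-2\lambda k^2=-2\lambda k^2$, so optimality forces $k=0$. Differentiation under the integral is justified by bounded convergence if $\Su$ is bounded. If the losses are convex, it is justified by monotone convergence, since the difference quotients are integrable and decrease as $t\downarrow0$.
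\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
(a) and (b). In both parts, $D$ has one strict sign a.e.\ on a ball $B$ centered at $x$. In (a) this is continuity. In the open setting, (b) is a case of (a). For (b) in the compact setting, choose $B$ to miss the support that does not contain $x$. We may take the sign to be positive and apply Lemma~\ref{lem:cone}.

In the compact setting, the infimum is attained on the compact set $\Sr\setminus B$. In the open setting, choose $B$ with $\overline B\subset\Su$. Every segment from $x$ to $\Sr\setminus B$ meets the sphere $\partial B$, so \eqref{eq:add} gives $\min_{y\in\partial B}s(x,y)=0$.

(c). By Lemma~\ref{lem:const}, $\Pg\ne\Pd$ implies $k>0$, and hence $D(x)\neq0$ for some $x\in\Su$. Apply (a).

(d). If $\Pg=\Pd$, then $f$ is constant by Lemma~\ref{lem:const}, and (G1) and (G2) both hold. For the converse, suppose $\Pg\ne\Pd$, so that $k>0$. Under (G1), $f$ equals its maximum $M$ at $\Pg$-almost every point. Since $\varphi$ decreases, $J(M)\le J_D(f)<J(f)$, which is impossible. Under (G2), take $x,y$ from (c). By \eqref{eq:add}, the derivative of $f$ at $x$ towards $y$ is $\pm k$. Thus $D(x)\nabla f(x)\ne0$, which is again impossible.
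\end{proof}

\subsection{Proof of Theorem~\ref{thm:ae}}\label{app:ae}

\begin{proof}
By symmetry, 2) follows from 1). By inner regularity, choose a countable union $N$ of compact subsets of $\{D<0\}$ that covers $\{D<0\}$ up to a null set. Note that $N\subset\Sr$. The set
\[
G=\{x: s(x,y)=0\text{ for some }y\in N\}
\]
is a countable union of closed sets. We must show that $\{D>0\}\setminus G$ is null. If it is not, it contains a compact set $K$ of positive mass. Put $s_K=\min_{x\in K}s(x,\cdot)$ and $\Gamma=\{s_K=0\}$. Then $\Gamma$ contains $K$ and misses $N$, so $\int_\Gamma D\,dm>0$.

For $0<\varepsilon\le1$, the function
\[
u_\varepsilon=\min\Bigl\{f,\ \min_{x\in K}\bigl(f(x)-\varepsilon+k\|\cdot-x\|\bigr)\Bigr\}=f-(\varepsilon-s_K)_+
\]
is $k$-Lipschitz. Wherever it differs from $f$, it is at least $c=\min_Kf-1$. Optimality gives
\[
\int\frac{\phi(f)-\phi(u_\varepsilon)}{\varepsilon}\,d\Pg\ \le\ \int\frac{\varphi(u_\varepsilon)-\varphi(f)}{\varepsilon}\,d\Pd .
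\]
The integrands are nonnegative, and as $\varepsilon\downarrow0$ they tend to $\mathbf 1_\Gamma\,\phi'(f)$ and $\mathbf 1_\Gamma\,|\varphi'(f)|$. The right one is uniformly bounded on $\Sr$: by $|\varphi'(c)|$ if $\varphi$ is convex, and by continuity of $\varphi'$ if $\Su$ is bounded. Fatou's lemma on the left and bounded convergence on the right yield
\[
\int_\Gamma\phi'(f)\,d\Pg\le\int_\Gamma|\varphi'(f)|\,d\Pd<\infty .
\]
That is, $\int_\Gamma D\,dm\le0$, a contradiction.

The two points in 1) and 2) are distinct because $D$ has opposite signs at them, so (a) holds a.e. Part (b) holds a.e.\ because $D\ne0$ at almost every point lying in exactly one support. If $\Pg\neq\Pd$, Lemma~\ref{lem:const} shows that $\{D\ne0\}$ has positive mass, which gives (c). The proof of (d) is unchanged.
\end{proof}

\end{document}
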